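# Short Proofs, Long Searches: A Factor-Two Tolerance Threshold for Worst-Case Certificate Discovery under Public Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator who knows every candidate's losses and the context counts of a benchmark can certify a model choice by requesting hidden row–context links. Suppose that *every* compatible alignment has a $k$-link proof that some candidate is $\epsilon$-optimal. How many links does it take to find a certificate? We construct releases with $N$ rows, four candidates and a balanced binary quota in which $k=1$ at $\epsilon=1/N$. Every randomized policy nevertheless needs $\delta N/16$ expected queries in the worst case, even to certify the weaker tolerance $(2-\delta)\epsilon$. The factor two is sharp. With $M$ candidates, and every nonzero quota at least a fraction $p$ of its stratum, a fixed set of $O(Mk/(p\delta))$ links certifies $(2+\delta)\epsilon$ for $0<\delta\le1$. For fixed $M\ge4$ and $p\le1/4$, we determine the worst-case deterministic and randomized costs up to constants at every tolerance multiple $\alpha\ge1$. At exactly $2\epsilon$, they are $\Theta(N)$ and $\Theta(k)$. The factor-two barrier disappears with three candidates, and also without quotas.

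## 1 Introduction

Suppose a data holder assures an evaluator that a single record will settle which model to deploy. The holder knows which hospital each record came from. The evaluator sees only the losses and the hospital counts. From those public tables it can even confirm the assurance: whatever the hidden alignment is, one link proves some candidate $\epsilon$-optimal. Can the evaluator find a certificate quickly without being told where to look? If not, how much must it weaken the guarantee?

The DeployRank paper (Anonymous, 2026) introduces this evaluation contract and distinguishes holder-known proof size from online discovery cost. Its Corollary 4 computes both costs on one balanced family, where worst-case discovery is less than twice the worst-case proof size. Its Appendix F.1 reports a much larger gap on an 800-row example with only 800 alignments. The paper does not determine whether short proofs imply cheap discovery when no context is rare.

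We show that the answer depends on the tolerance the evaluator will accept, and that it changes at exactly twice the holder's tolerance. Our contributions are:

**A linear lower bound below twice the tolerance.** We construct four-candidate balanced releases in which every alignment has a short proof. For any fixed $\alpha<2$, certifying $\alpha\epsilon$ requires a constant fraction of all links in the worst case, even with randomization.

**Matching discovery policies.** When the number of candidates is fixed and no context is rare, a fixed query order certifies any fixed multiple above two at a cost proportional to the worst-case proof size. A randomized policy reaches the multiple two itself, which deterministic policies cannot always do at sublinear cost.

**The source of the barrier.** With at most three candidates and no rare context, any fixed multiple above one suffices. Without quotas, no loss of tolerance is needed.

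## 2 Related Work

**Certificates for model choice.** Kuboyama (2026) studies selection with unconstrained hidden labels. In a random two-candidate model, exact acquisition reads almost all labels while a certificate needs half. Sui and Tang (2026) give an $n$-versus-one search example for top-$k$ selection. Megow and Schlöter (2022) obtain competitive set-selection algorithms under distributional assumptions. These works use product uncertainty sets and compare against the certificate of the realized input. Our lower bound holds against the *largest* minimum certificate over all inputs. Proposition 1 shows that such a bound is impossible for a fixed number of additive risks on a product set.

**Certificate complexity and decision trees.** For total Boolean functions on the cube or a balanced slice, certificate complexity and query complexity are polynomially related (Dafni et al., 2020). The relation fails on the weight-one slice, where a policy must locate a single rare label (Byramji, 2022). It also fails for general search problems (Lovász et al., 1995). Our example is a search problem defined by just four additive risks, and it has no rare label.

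**Approximate comparison and spanning sets.** Ajtai et al. (2016) show that selection from imprecise comparisons loses a factor two in accuracy. Our policies likewise chain two approximate comparisons, but all our answers are exact and the obstacle is the query budget. The upper bounds use the maximum-determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008). We extract such spanners repeatedly, as Nagamochi and Ibaraki (1992) extract forests, subject to capacities set by the quotas.

## 3 What Short Proofs Do Not Guarantee

### 3.1 Release and cost measures

**Information contract.** We use the finite-table model of Anonymous (2026). A release has $N$ rows divided into outcome strata, a finite context alphabet, and $M\ge2$ candidates with public real losses $\ell_a(i,s)$. Stratum $y$ has $n_y$ rows, of which a public number $n_{y,s}$ have context $s$. Let $\Gamma$ be the set of alignments $c=(c_i)$ meeting these quotas, and put
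$$R_a(c)=\frac1N\sum_i\ell_a(i,c_i).$$
For $0<p\le1/2$, the release has *overlap* $p$ if every nonzero quota satisfies $n_{y,s}\ge pn_y$.

For a row set $S$, let $\Gamma(S,c)$ contain the alignments that agree with $c$ on $S$. Define
$$\Phi_{aj}(S,c)=\max_{c'\in\Gamma(S,c)}\{R_a(c')-R_j(c')\},\qquad W_a(S,c)=\max_j\Phi_{aj}(S,c).$$
The set $S$ *certifies tolerance $\tau$ at $c$* if $\min_aW_a(S,c)\le\tau$. Labels implied by the quotas are therefore free.

**Proof size and discovery cost.** Let $\kappa_\epsilon(c)$ be the size of a smallest set certifying $\epsilon$ at $c$. The worst-case proof size is
$$\bar\kappa_\epsilon=\max_{c\in\Gamma}\kappa_\epsilon(c).$$
A policy queries rows adaptively and stops only when its answers certify the required tolerance $\tau$. Let $D(\tau)$ be the least worst-case query count of a deterministic policy. Let $Q(\tau)$ be the least worst-case expected count of a randomized policy. Thus $\bar\kappa_\tau\le Q(\tau)\le D(\tau)$. Throughout, $k\ge1$ is an integer and $\epsilon\ge0$.

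**Six-row preview.** Take groups $A$ and $B$ of two rows each, two neutral rows, and a quota of three ones. Let $x_A,x_B$ count the ones in the two groups. Give four candidates the total losses
$$x_A,\qquad x_B,\qquad 1+x_A/2,\qquad 1+x_B/2.$$
Without links, each candidate has worst-case regret $2/6$. The quota forces a one into $A\cup B$. Showing a one in $B$ certifies the third candidate at tolerance $1/6$, and showing a one in $A$ certifies the fourth. A one on a neutral row certifies neither.

### 3.2 One release, short proofs everywhere

**Theorem 1 (Linear discovery below twice the tolerance).** *For all integers $k\ge1$ and $n\ge4k$, there is a release with four candidates, one stratum, binary context, losses in $[0,1]$, and $N=4n-4k+2$ rows, exactly half of which have context one. At $\epsilon=k/N$ it satisfies $\bar\kappa_\epsilon\le k$, whereas*
$$Q\bigl((2-\delta)\epsilon\bigr)\ge\frac{\delta N}{16}\qquad\text{for every }0<\delta\le1.$$
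*Moreover, any randomized policy limited to $t$ queries certifies $(2-\delta)\epsilon$ with probability at most $8t/(\delta N)$ on some alignment.*

**Mechanism and scope.** The construction enlarges the preview. The quota forces $2k-1$ ones into $A\cup B$, so the holder can always show $k$ ones in one group. All the remaining ones may lie on neutral rows. Useful ones are then rare, although the context is balanced. Until the evaluator finds them or reads a substantial part of a group, every candidate retains worst-case regret close to $2\epsilon$.

For a fixed tolerance, the theorem compares $\epsilon N$ proof links with $\delta N/16$ queries. For fixed $\delta<1$, this proof size is optimal up to a constant. Indeed, consider any binary-context release with losses in $[0,1]$ and zero-link minimax regret $G_0$. By Corollary 1 of Anonymous (2026), certifying $\epsilon$ takes at least $N(G_0-\epsilon)/4$ links. If certifying $(2-\delta)\epsilon$ requires any link at all, this is at least $(1-\delta)\epsilon N/4$.

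## 4 Discovering a Choice at Twice the Tolerance

### 4.1 When a fixed order suffices

No other construction with bounded $M$ and fixed overlap can improve the factor two in Theorem 1.

**Theorem 2 (A fixed order above the threshold).** *Every release with overlap $p$ has nested row sets $S_1\subseteq S_2\subseteq\cdots$, determined by its losses and quotas, with $|S_L|\le(M-1)L/p$ and the following property. If $\bar\kappa_\epsilon\le k$, $\delta>0$, and $L\ge7k+2k/\delta$, then:*

1. *$S_L$ certifies $(2+\delta)\epsilon$ at every alignment.*
2. *If $M\le3$ and there are $q\ge2$ contexts, $S_L$ certifies $(1+(q-1)\delta)\epsilon$ at every alignment.*

The size bound does not depend on $N$, the number of strata, or the magnitude of the losses. The order is chosen without knowing $\epsilon$ or $k$. For exact selection, taking $\epsilon=0$ and $\delta=2$ gives $D(0)\le8(M-1)k/p$. Part 2 shows that four is the fewest candidates for which the factor-two barrier occurs.

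**Proof sketch.** Call a candidate *live* if it has a $k$-link proof at some alignment consistent with the answers. In every remaining alignment, some live candidate is $\epsilon$-optimal. It therefore suffices to find a candidate within about $\epsilon$ of every live one. The set $S_L$ is built so that an influential unqueried exchange is matched by $L$ disjoint groups of queried exchanges. Two short proofs cannot constrain most of these groups. Hence every unqueried exchange has little effect on the difference between two live candidates.

### 4.2 What randomization adds

**Theorem 3 (Randomized discovery at and below the threshold).** *If a release has overlap $p$ and $\bar\kappa_\epsilon\le k$, then for $0\le\delta\le1$,*
$$Q\bigl((2-\delta)\epsilon\bigr)\le\frac{3(M-1)}{p}\Bigl(2(M+1)k+\lceil4\delta N\rceil\Bigr).$$

The policy queries a set $S_L$ and then samples until it has seen enough rows of each context. Randomness is used only for that sampling step. The next result shows that it is necessary.

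**Theorem 4 (Limits of deterministic discovery).**

1. *For all integers $k\ge1$ and $3k\le m\le n$, there is a four-candidate, one-stratum binary release with $2n$ rows, $m$ ones and losses in $[0,1]$, together with $\epsilon>0$, such that $\bar\kappa_\epsilon\le k$ and*
$$D(\alpha\epsilon)>n-m\qquad\text{for all }1\le\alpha<2+\frac{2k}{m-2k}.$$
2. *Let $0<\delta\le1$, $0<p\le1/4$, and $M=2^{h+2}$ for an integer $0\le h\le k$. There is a binary release with $M$ candidates and overlap $p$, together with $\epsilon>0$, such that $\bar\kappa_\epsilon\le2k$ and every fixed set certifying $(2+\delta)\epsilon$ at all alignments has at least $Mk/(8p\delta)$ rows.*

In this parameter range, Theorem 2 is thus optimal among fixed query sets in $M$, $k$, $p$ and $\delta$ simultaneously. For fixed $M$ and $p$, the four theorems also determine the adaptive costs.

**Corollary 1 (The full tolerance–cost curve).** *Fix $M\ge4$ and $0<p\le1/4$. Let $N\ge16k$ and $\alpha\ge1$. Consider all releases with at most $N$ rows, $M$ candidates and overlap $p$, and all $\epsilon\ge0$ with $\bar\kappa_\epsilon\le k$. The largest possible discovery costs are as follows, with constants depending only on $M$ and $p$.*

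| Tolerance multiple | Randomized $Q(\alpha\epsilon)$ | Deterministic $D(\alpha\epsilon)$ |
|---|---|---|
| $1\le\alpha<2$ | $\Theta(k+(2-\alpha)N)$ | $\Theta(N)$ |
| $\alpha=2$ | $\Theta(k)$ | $\Theta(N)$ |
| $\alpha>2$ | $\Theta(k)$ | $\Theta(\min\{N,\ k+k/(\alpha-2)\})$ |

### 4.3 The barrier requires quotas

**Proposition 1 (No loss of tolerance without quotas).** *Replace $\Gamma$ by the set of all context assignments, in the definitions of both proof size and discovery cost. If $\bar\kappa_\epsilon\le k$, then $D(\epsilon)\le2M(M-1)k$.*

Without quotas, short proofs everywhere force some row to be useful whatever its answer is. A quota can instead guarantee by counting that a useful answer exists, without indicating its location.

## 5 Discussion

**What a short proof promises.** Holder frontiers measure the evidence that an informed party must supply. Even a uniform bound on that evidence does not give an independent evaluator a comparable budget at the same tolerance. Publishing counts never increases either cost, but it can make proofs short while discovery remains linear.

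**Scope of the guarantees.** The upper bounds assume short proofs at every compatible alignment. They give no competitive ratio against the proof size of one realized alignment, such as the 86-link Heart certificate of Anonymous (2026). We count links and make no claim about running time. The optimal dependence on $M$ for adaptive policies remains open.

## 6 Conclusion

With a fixed menu of at least four candidates and no rare context, two is the smallest tolerance multiple at which worst-case proof size controls randomized discovery cost. Below it, one-link proofs can take linearly many queries to find. Above it, a query order fixed in advance suffices.

## References

Miklós Ajtai, Vitaly Feldman, Avinatan Hassidim, and Jelani Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

Anonymous. DeployRank: Ranking ambiguity and certified choice under missing context linkage. Submission to ICLR 2027, 2026.

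Baruch Awerbuch and Robert Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

Farzan Byramji. Query complexity of Boolean functions on slices. arXiv:2211.16402, 2022.

Neta Dafni, Yuval Filmus, Noam Lifshitz, Nathan Lindzey, and Marc Vinyals. Complexity measures on the symmetric group and beyond. arXiv:2010.07405, 2020.

Tetsuji Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.

László Lovász, Moni Naor, Ilan Newman, and Avi Wigderson. Search problems in the decision tree model. *SIAM Journal on Discrete Mathematics*, 8(1), 1995.

Nicole Megow and Jens Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097, 2022.

Hiroshi Nagamochi and Toshihide Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7, 1992.

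Yuhe Sui and Yingzhi Tang. Certify the decision, not every score: Exact top-$k$ selection from few evaluations. arXiv:2610.14996, 2026.

## Guide to the Appendices

Appendix A proves the lower bounds, Theorems 1 and 4, from one family of releases. Appendix B proves the upper bounds, Theorems 2 and 3. Appendix C proves Corollary 1 and Proposition 1.

## A Complete Proofs of the Lower Bounds

### A.1 A four-candidate family

Take one stratum with binary context. It contains disjoint groups $A,B$ of $n$ rows each, and possibly some neutral rows. Let $x_A,x_B$ count the ones in the groups. For parameters $E\ge0$ and $0\le\eta\le1$, define the total losses $F_a=NR_a$ by
$$F_1=x_A,\qquad F_2=x_B,\qquad F_3=E+\eta x_A,\qquad F_4=E+\eta x_B.$$
These arise from the row losses $\ell_1(i,s)=s\mathbf 1\{i\in A\}$ and $\ell_3=E/N+\eta\ell_1$, and their counterparts for $B$. All losses lie in $[0,1]$ if $E/N+\eta\le1$. Set $\epsilon=E/N$.

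**Lemma 1 (Short proofs).** *Suppose every alignment has $x_A+x_B\ge2k-1$, and every alignment with $x_B\ge k$ satisfies*
$$\eta x_A\le k,\qquad \eta(x_A-x_B)\le E.$$
*Then $\bar\kappa_\epsilon\le k$.*

*Proof.* One group contains at least $k$ ones. By symmetry, assume it is $B$, and reveal $k$ of them. Every remaining alignment satisfies
$$F_3-F_1=E-(1-\eta)x_A\le E,$$
$$F_3-F_2=E+\eta x_A-x_B\le E,$$
$$F_3-F_4=\eta(x_A-x_B)\le E.$$
Candidate 3 is therefore certified. □

### A.2 Proof of Theorem 1

Use $r=2n-4k+2$ neutral rows and a quota of $m=r+2k-1$ ones. Then $N=2n+r=2m$. Put $E=k$ and $\eta=k/n$, so that $E/N+\eta\le1$. The quota gives $x_A+x_B\ge2k-1$, and $x_A\le n$ gives both inequalities in Lemma 1. Hence $\bar\kappa_\epsilon\le k$.

**The hard distribution.** Give every neutral row context one. Place the other $2k-1$ ones on a uniformly random subset of $A\cup B$.

**Two surviving alignments.** Consider a transcript of at most $t\le n/2$ queries under this distribution, and let $w$ be the number of ones it reveals in $A\cup B$. Set every unqueried row of $A$ to one and every unqueried row of $B$ to zero. Then
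$$n-t\le x_A\le n,\qquad x_B\le w.$$

To complete this assignment, we must put $m-x_A-x_B$ ones on neutral rows. This number is at most $r$, because $x_A\ge n/2\ge2k$. It is also at least the number $t_0$ of queried neutral rows, because
$$x_B+t_0\le t\le n/2\le n-2k+1=m-n.$$
The assignment thus extends to an alignment consistent with the transcript.

In that alignment, $F_2\le w$, $F_1\ge2k$, and $F_3\ge2k-kt/n$. Exchanging the roles of $A$ and $B$ gives a second alignment that treats candidates 2 and 4 in the same way. Every candidate therefore has
$$NW_a\ge2k-kt/n-w.$$
Consequently, certifying $(2-\delta)\epsilon$ requires
$$kt/n+w\ge\delta k.\tag{1}$$

**The probability of success.** Fix the policy's random choices. Extend it, if necessary, until it has queried exactly $t$ rows of $A\cup B$; this cannot decrease $w$. Given any history, the unseen ones are uniformly distributed among the unqueried rows of $A\cup B$. The $t$ answers are thus a sample without replacement, and
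$$\mathbb E w\le t\,\frac{2k-1}{2n}\le\frac{kt}{n}.$$
By Markov's inequality, (1) has probability at most $2t/(\delta n)\le8t/(\delta N)$. For $t>n/2$, the bound $2t/(\delta n)$ exceeds one and holds trivially. Averaging over the policy's random choices proves the success bound under the hard distribution, and hence on some alignment.

Finally, let $T$ be the query count of a policy that always certifies. Under the hard distribution, $\Pr(T\le t)\le2t/(\delta n)$ for all real $t\ge0$. Therefore
$$\mathbb ET\ge\int_0^{\delta n/2}\Bigl(1-\frac{2t}{\delta n}\Bigr)dt=\frac{\delta n}{4}\ge\frac{\delta N}{16}.\qquad\square$$

### A.3 Proof of Theorem 4

**Part 1.** Use no neutral rows and a quota of $m$ ones. Put
$$\eta=\frac{k}{m-k},\qquad E=\eta(m-2k).$$
Here $\eta\le1/2$ and $0<E/N\le1/6$, so the losses lie in $[0,1]$. We have $x_A+x_B=m$, and $x_B\ge k$ implies $x_A\le m-k$. Lemma 1 gives $\bar\kappa_\epsilon\le k$.

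Answer zero to the first $n-m$ queries of a deterministic policy. Each group still has at least $m$ unqueried rows, so all the ones may lie in either group. If they all lie in $A$, then
$$F_2=0,\qquad F_1=m\ge2k,\qquad F_3=E+\eta m=2k.\tag{2}$$
If they all lie in $B$, the symmetric statement holds. Thus every candidate has $NW_a\ge2k$. The claim follows from
$$\frac{2k}{E}=2+\frac{2k}{m-2k}.$$

**Part 2.** Put $m=2k+\lceil2k/\delta\rceil-1$ and $n=\lfloor m/(2p)\rfloor$. Then $3k\le m\le n$, and the release of Part 1 has overlap $p$. Moreover,
$$(2+\delta)E<2k,\qquad n-m+1>\frac{m}{4p}\ge\frac{k}{2p\delta}.$$

Take $2^h$ copies of that release in separate strata, indexed by $g\in\{0,1\}^h$. Add $h$ strata of two rows, each with one row of each context. The contexts of their first rows form an address $z\in\{0,1\}^h$. For $a\in\{1,2,3,4\}$, give candidate $(g,a)$ the total loss
$$m\,\mathrm{dist}(g,z)+F_a^{(g)},$$
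where $\mathrm{dist}$ is Hamming distance and $F_a^{(g)}$ is evaluated on copy $g$. This loss is additive over rows. Let $\epsilon$ be $E$ divided by the total number of rows.

Every $F_a^{(g)}$ lies in $[0,m]$. Hence each candidate with address $z$ is at least as good as every candidate with another address. Revealing $z$ and the $k$-link proof in copy $z$ therefore certifies $\epsilon$, so $\bar\kappa_\epsilon\le h+k\le2k$.

A fixed set with fewer than $2^h(n-m+1)$ rows contains at most $n-m$ rows of some copy $g$. Choose an alignment with $z=g$ in which those rows are all zero. Apply (2) and its symmetric version in copy $g$. Candidates with other addresses have total loss at least $m$, so every candidate has worst-case total regret at least $2k>(2+\delta)E$. A successful fixed set must therefore have at least $2^h(n-m+1)\ge Mk/(8p\delta)$ rows. □

## B Complete Proofs of the Upper Bounds

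For a vector $v\in\mathbb R^M$, write $v_{ab}=v_a-v_b$. In particular, $R_{ab}=R_a-R_b$.

### B.1 Layers of swaps

A *swap* $\sigma=(i,i',s,s')$ consists of two distinct rows of one stratum $y$ and two distinct contexts with positive quotas in $y$. It *uses* $(y,s)$ and $(y,s')$. Its effect vector $u(\sigma)$ has entries
$$u_a(\sigma)=\frac1N\bigl[\ell_a(i,s)+\ell_a(i',s')-\ell_a(i,s')-\ell_a(i',s)\bigr].$$
Put $\bar u(\sigma)=(u_{aM}(\sigma))_{a<M}\in\mathbb R^{M-1}$. Each $u_{ab}(\sigma)$ is a linear function of $\bar u(\sigma)$.

A *packing* is a set of swaps on pairwise disjoint rows that uses each $(y,s)$ at most $n_{y,s}$ times. Every subset of a packing is a packing.

Start with $\Pi_0=\varnothing$. Given $\Pi_{l-1}$, consider the sets $\mathcal B$ of new swaps for which $\Pi_{l-1}\cup\mathcal B$ is a packing and the vectors $\bar u(\sigma)$, $\sigma\in\mathcal B$, are linearly independent. Among those of largest cardinality, choose one with the largest Gram determinant. Call it the *layer* $\mathcal B_l$, and put $\Pi_l=\Pi_{l-1}\cup\mathcal B_l$. A layer has at most $M-1$ swaps and may be empty.

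Fix $L$, and let $d_{y,s}$ be the number of swaps in $\Pi_L$ that use $(y,s)$. Call stratum $y$ *full* if $d_{y,s}=n_{y,s}>0$ for some $s$. Let $S_L$ consist of the rows of $\Pi_L$ and all rows of full strata. These sets are nested in $L$.

Suppose stratum $y$ contains $t_y$ swaps of $\Pi_L$. If it is not full, it contributes $2t_y\le t_y/p$ rows to $S_L$. If it is full at context $s$, it contributes $n_y\le n_{y,s}/p\le t_y/p$ rows. Summing gives
$$|S_L|\le(M-1)L/p.$$

Let $\gamma_{ab}$ be the maximum of $|u_{ab}(\sigma)|$ over swaps with both rows outside $S_L$, or zero if there is no such swap.

**Lemma 2 (Every layer dominates the unqueried swaps).** *For all $a,b$ and $l\le L$,*
$$\sum_{\sigma\in\mathcal B_l}|u_{ab}(\sigma)|\ge\gamma_{ab}.$$

*Proof.* Let $\sigma'$ have both rows outside $S_L$. Its stratum is not full, so $\Pi_L\cup\{\sigma'\}$ is a packing. Since $\mathcal B_l$ has largest cardinality, we can write
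$$\bar u(\sigma')=\sum_{\sigma\in\mathcal B_l}\lambda_\sigma\bar u(\sigma).$$
Replacing $\sigma$ by $\sigma'$ in $\mathcal B_l$ preserves the packing condition and multiplies the Gram determinant by $\lambda_\sigma^2$. Hence $|\lambda_\sigma|\le1$. The triangle inequality completes the proof. □

### B.2 Repairing and rearranging alignments

**Lemma 3 (Repair).** *Let $S\supseteq S_L$, let $c,c'\in\Gamma$ agree on $S$, and let $T$ be any row set. There is $c''\in\Gamma$ that agrees with $c'$ on $S\cup T$, differs from $c$ only on $T$ and at most $|T|$ further rows, and satisfies*
$$|R_{ab}(c'')-R_{ab}(c)|\le|T|\gamma_{ab}\qquad\text{for all }a,b.$$

*Proof.* Start from $c$. Suppose a row $i\in T$ currently disagrees with $c'$. Both alignments have the same quotas, so some row $i'$ in the same stratum currently has context $c'_i$ and also disagrees with $c'$. Exchange the contexts of $i$ and $i'$. This corrects $i$ and alters no row that already agreed with $c'$. Both rows lie outside $S$, so $R_{ab}$ changes by at most $\gamma_{ab}$. At most $|T|$ exchanges are needed. □

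Applying the lemma to a maximizer of $R_{ab}$ on $\Gamma(S,c')$ gives
$$\Phi_{ab}(S,c')\le\Phi_{ab}(S\cup T,c')+|T|\gamma_{ab}.\tag{3}$$

**Lemma 4 (Rearrangement).** *Let $c\in\Gamma$. Let $X$ be a row set containing all rows of $\Pi_L$ and, for every $(y,s)$, at least $d_{y,s}$ rows of stratum $y$ with context $s$ under $c$. For every row set $Z$, there is $v\in\mathbb R^M$ with the following property.*

*For all $a,b$ and every $\tilde c\in\Gamma$ agreeing with $c$ on $X\setminus Z$, there are $\tilde c^+,\tilde c^-\in\Gamma$, differing from $\tilde c$ only on $X\setminus Z$, such that*
$$R_{ab}(\tilde c^+)\ge R_{ab}(\tilde c)+v_{ab}+\tfrac12(L-2|Z|)\gamma_{ab},$$
$$R_{ab}(\tilde c^-)\le R_{ab}(\tilde c)+v_{ab}-\tfrac12(L-2|Z|)\gamma_{ab}.$$

*Proof.* Discard from $\Pi_L$ every swap containing a row of $Z$. Then, for each $i\in Z$ in stratum $y$, discard one more swap using $(y,c_i)$, if one remains. At most $2|Z|$ swaps are discarded, so at least $L-2|Z|$ layers remain intact.

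Let $z_{y,s}$ count the rows of $Z$ in stratum $y$ with context $s$ under $c$. The retained swaps use $(y,s)$ at most $\max\{0,d_{y,s}-z_{y,s}\}$ times. The set $X\setminus Z$ contains at least that many rows of this type. We can therefore permute the contexts on $X\setminus Z$ within strata so that each retained swap $(i,i',s,s')$ carries $s$ on $i$ and $s'$ on $i'$. Fix one such permutation.

Each retained swap can now be reversed independently while preserving the quotas. Record its orientation by $\xi_\sigma\in\{-1,1\}$. Relative to $\tilde c$, the risk vector changes by
$$v+\frac12\sum_{\sigma\text{ retained}}\xi_\sigma u(\sigma),$$
where $v$ is the average change over all orientations. Risks are additive and $\tilde c$ agrees with $c$ on $X\setminus Z$, so $v$ does not depend on $\tilde c$.

Choose the signs to maximize $R_{ab}$ for $\tilde c^+$ and to minimize it for $\tilde c^-$. Applying Lemma 2 to every intact layer gives the two inequalities. □

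### B.3 Live candidates

Assume $\bar\kappa_\epsilon\le k$. Fix the true alignment $c$ and the queried set $S$. A candidate $a$ is *live* if there are $c^a\in\Gamma(S,c)$ and a row set $T_a$ such that
$$|T_a|\le k,\qquad W_a(T_a,c^a)\le\epsilon.$$
Fix one such pair for each live candidate. The proof $T_a$ is valid without the answers on $S$. At least one candidate is live, because $c$ itself has a $k$-link proof.

**Lemma 5 (Two comparisons).** *If $\Phi_{ab}(S,c)\le\rho$ for every live $b$, then $W_a(S,c)\le\rho+\epsilon$.*

*Proof.* Each $c'\in\Gamma(S,c)$ has a $k$-link proof for some candidate $b$, which is therefore live. Hence
$$R_a(c')\le R_b(c')+\rho\le\min_jR_j(c')+\epsilon+\rho.\qquad\square$$

### B.4 Proof of Theorem 2

Take $S=S_L$, and let $a,b$ be live.

**Unqueried swaps have little effect on a live pair.** By Lemma 3, we can change $c^a$ into an alignment $c''$ that agrees with $c^b$ on $S\cup T_b$, with
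$$|R_{ab}(c'')-R_{ab}(c^a)|\le k\gamma_{ab}.$$
Let $Z$ consist of $T_a$, $T_b$, and the rows on which $c^a$ and $c''$ differ. Then $|Z|\le3k$.

Apply Lemma 4 with reference alignment $c^a$, this set $Z$, and $X$ equal to the set of all rows. Its hypothesis holds because $\Pi_L$ is a packing. Let $c^+$ be the upward rearrangement of $c^a$, and let $c^-$ be the downward rearrangement of $c''$.

The alignment $c^+$ agrees with $c^a$ on $T_a$, so $R_{ab}(c^+)\le\epsilon$. The alignment $c^-$ agrees with $c^b$ on $T_b$, so $R_{ab}(c^-)\ge-\epsilon$. Subtracting cancels $v_{ab}$ and gives
$$2\epsilon\ge R_{ab}(c^a)-R_{ab}(c'')+(L-6k)\gamma_{ab}\ge(L-7k)\gamma_{ab}.$$
Since $L-7k\ge2k/\delta$, we obtain
$$k\gamma_{ab}\le\delta\epsilon.\tag{4}$$

**Part 1.** Apply (3) with $c'=c^a$ and $T=T_a$. For all live $a,b$,
$$\Phi_{ab}(S,c)\le\epsilon+k\gamma_{ab}\le(1+\delta)\epsilon.\tag{5}$$
By Lemma 5, every live candidate is certified at $(2+\delta)\epsilon$.

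**Part 2.** If exactly one candidate is live, apply Lemma 5 with $\rho=0$. If all candidates are live, apply (5).

In the remaining case, $M=3$, two candidates $a,b$ are live, and the third is $j$. Name them so that $\Phi_{aj}(S,c)\le\Phi_{bj}(S,c)$. By (5), it suffices to show $\Phi_{aj}(S,c)\le(1+(q-1)\delta)\epsilon$.

Let $c^1$ maximize $R_{aj}$ and let $c^2$ maximize $R_{bj}$, both over $\Gamma(S,c)$. Let $T$ be a proof of at most $k$ links at $c^1$. The candidate it certifies is live. If that candidate is $a$, then $\Phi_{aj}(S,c)=R_{aj}(c^1)\le\epsilon$. Assume it is $b$.

In each stratum, draw an arc from context $c^2_i$ to context $c^1_i$ for every row where the two alignments differ. Equal quotas give equal in-degree and out-degree at every context. The arcs therefore decompose into directed cycles of length at most $q$.

Switch the rows of one cycle from their $c^2$ values to their $c^1$ values. This preserves the quotas. It does not decrease $R_{aj}$, since otherwise the reverse switch would improve the maximizer $c^1$. It is also a product of at most $q-1$ swaps outside $S$. Hence it decreases $R_{bj}=R_{aj}-R_{ab}$ by at most $(q-1)\gamma_{ab}$.

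Starting from $c^2$, switch the at most $k$ cycles that meet $T$. The resulting alignment agrees with $c^1$ on $T$, so it has $R_{bj}\le\epsilon$. By (4),
$$\Phi_{aj}(S,c)\le\Phi_{bj}(S,c)\le\epsilon+(q-1)k\gamma_{ab}\le(1+(q-1)\delta)\epsilon.\qquad\square$$

### B.5 Proof of Theorem 3

For $\delta>1/2$, the claimed bound exceeds $N$, so querying every row suffices. Assume $\delta\le1/2$. Put $\theta=2\delta$ and
$$L=2(M+1)k+\lceil2\theta N\rceil.$$

**The policy and its cost.** Query $S_L$. Then scan each stratum $y$ in a uniformly random order until at least $d_{y,s}$ rows of each context $s$ have been scanned. Query each scanned row whose context is not yet known. Let $S$ be the final queried set.

For $1\le d\le n_{y,s}$, the expected position of the $d$-th row with context $s$ is
$$d\,\frac{n_y+1}{n_{y,s}+1}\le\frac dp.$$
Each scan's length is at most the sum of these positions over its contexts. Since $\sum_{y,s}d_{y,s}\le2(M-1)L$, the expected total cost, including $S_L$, is at most $3(M-1)L/p$.

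**Every outcome of the policy certifies.** Define the live candidates for $(S,c)$, and let $Z$ be the union of their sets $T_a$. Then $|Z|\le Mk$. The scans ensure that Lemma 4 applies to the true alignment $c$ with $X=S$. Let $v$ be the vector it supplies, and note that
$$\tfrac12(L-2|Z|)\ge k+\theta N.$$

Let $a,b$ be live, and let $\tilde c$ maximize $R_{ab}$ on $\Gamma(S\cup T_a,c^a)$. It agrees with $c$ on $S$, so the lemma applies to it. Its upward rearrangement still agrees with $c^a$ on $T_a\subseteq Z$. Therefore
$$\begin{aligned}
\epsilon&\ge\Phi_{ab}(S\cup T_a,c^a)+v_{ab}+(k+\theta N)\gamma_{ab}\\
&\ge\Phi_{ab}(S,c)+v_{ab}+\theta N\gamma_{ab},
\end{aligned}$$
where the second inequality is (3).

Applying (3) with $T$ equal to all rows gives $N\gamma_{ab}\ge\Phi_{ab}(S,c)-R_{ab}(c)$. Hence
$$\epsilon\ge(1+\theta)\Phi_{ab}(S,c)+\bigl(v_a-\theta R_a(c)\bigr)-\bigl(v_b-\theta R_b(c)\bigr).$$

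Choose a live $a$ maximizing $v_a-\theta R_a(c)$. Then $\Phi_{ab}(S,c)\le\epsilon/(1+\theta)$ for every live $b$. Since $1/(1+2\delta)\le1-\delta$ for $0\le\delta\le1/2$, Lemma 5 gives
$$W_a(S,c)\le(2-\delta)\epsilon.$$
The true risks were used only to show that such a candidate exists. The policy returns a minimizer of $W_a(S,c)$, which depends only on its answers and the release. □

## C The Full Curve and the Quota-Free Case

### C.1 Proof of Corollary 1

The upper bounds follow from Theorems 2 and 3, monotonicity in the tolerance, and $D\le N$. For the lower bounds, duplicating a candidate changes none of the costs, so examples with at most four candidates suffice.

**The term $k$.** Take two groups of $k$ rows, a quota of $k$ ones, total losses $x_A$ and $x_B$, and $\epsilon=0$. Revealing all the ones shows that $\bar\kappa_0\le k$. If a transcript reveals $z$ zeros in $A$ and $w$ ones in $B$, the largest compatible value of $x_A$ is $k-\max\{z,w\}$. With fewer than $k/2$ links, this exceeds $k/2$, so the first candidate is not certified. By symmetry, neither is the second. Thus $D(\alpha\epsilon)\ge Q(\alpha\epsilon)\ge k/2$ for every $\alpha$.

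**Randomized policies below two.** Apply Theorem 1 with $n=\lfloor N/4\rfloor\ge4k$ and $\delta=2-\alpha$. The release has between $3n$ and $N$ rows, which gives $\Omega((2-\alpha)N)$.

**Deterministic policies.** Apply Theorem 4(1) with $n=2m$. The release has $4m$ rows and overlap $1/4$. For $\alpha\le2$, take $m=\lfloor N/4\rfloor$. For $2<\alpha\le3$, take
$$m=\min\Bigl\{\lfloor N/4\rfloor,\ 2k+\Bigl\lceil\frac{2k}{\alpha-2}\Bigr\rceil-1\Bigr\}.$$
In both cases $m\ge3k$ and $\alpha<2+2k/(m-2k)$. Hence $D(\alpha\epsilon)>m$, which has the required order. For $\alpha>3$, the bound $k/2$ suffices. □

### C.2 Proof of Proposition 1

We use the standard covering description of certificates on a product set, as in Kuboyama (2026). For an ordered pair $e=(a,j)$ of distinct candidates, define
$$f_e(i,s)=\frac{\ell_a(i,s)-\ell_j(i,s)}N,\qquad g_e(i,s)=\max_{s'}f_e(i,s')-f_e(i,s)\ge0.$$
After querying $S$, the *deficit* $\Delta_e(S)=\Phi_{aj}(S,c)-\epsilon$ satisfies
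$$\Delta_e(S)=\Delta_e(\varnothing)-\sum_{i\in S}g_e(i,c_i).$$
Let $t_e(S)$ be the $k$-th largest of the gains $g_e(i,c_i)$ for $i\in S$, or zero if $|S|<k$. Call an answer $s$ on an unqueried row $i$ *heavy for $e$* if
$$\Delta_e(S)>0,\qquad g_e(i,s)\ge\Delta_e(S)/k,\qquad g_e(i,s)>t_e(S).$$

**Some row has only heavy answers.** Suppose no candidate is yet certified, and take any completion $c'$. It has a proof $T$ of at most $k$ links for some candidate $a$. Some pair $e=(a,j)$ has positive deficit, and validity of $T$ gives
$$\sum_{i\in T\setminus S}g_e(i,c'_i)\ge\Delta_e(S)+\sum_{i\in S\setminus T}g_e(i,c_i).\tag{6}$$
The largest gain on the left is at least $\Delta_e(S)/k>0$.

That gain also exceeds $t_e(S)$. This is immediate if $|S|<k$. Otherwise, $S\setminus T$ contains at least $k-|S\cap T|\ge|T\setminus S|$ rows with gain at least $t_e(S)$. Inequality (6) would then fail if every gain on its left were at most $t_e(S)$.

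Thus every completion contains an answer that is heavy for some pair. If each unqueried row had an answer heavy for no pair, those answers would together form a completion, because there are no quotas. Hence some unqueried row has only heavy answers. Query it, and charge the query to a pair for which the received answer is heavy.

**Each pair is charged at most $2k$ times.** Let $\Delta^*$ be the deficit of $e$ just after its $k$-th charge. If $\Delta^*\le0$, there are no further charges. Otherwise, deficits never increase, so each of the first $k$ charged gains is at least $\Delta^*/k$. From then on $t_e(S)\ge\Delta^*/k$, and every later charge removes more than $\Delta^*/k$ from the deficit. There are therefore at most $k$ later charges.

Summing over the $M(M-1)$ ordered pairs gives $D(\epsilon)\le2M(M-1)k$. □
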